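# How Much Simpler Is Stability Than Optimality? A PPAD Characterization for Queue-Based Policies With Delayed Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rate allocation with a small utility gap keeps a network stable even when queue information is delayed. We ask whether a controller that cannot afford to approximate the utility can be stable by other means. We settle this for deterministic polynomial-time policies that read queue lengths through linear comparisons and have no memory other than real and virtual queues. Stability is required under all information delays that are bounded in probability, including adaptively chosen ones, with no limit on the size of the backlog. Up to an arbitrarily small relative loss in $\theta$, such a policy can stabilize a fraction $\theta$ of the rate region on a family of networks if and only if $\theta$-approximate max-min utility maximization on that family reduces to a PPAD problem. Hence, unless NP = coNP, these policies cannot guarantee a fraction $N^{-1+\gamma}$ of capacity on $N$-link conflict graphs for any $\gamma>0$, and their threshold for coverage scheduling is exactly $1-1/e$. Conversely, unless PPAD problems are solvable in polynomial time, they stabilize almost the whole region on some networks where no polynomial-time algorithm finds an allocation within a constant factor of the optimal rates.**

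***Index Terms*—Computational complexity, information delay, network utility maximization, PPAD, stability region.**

## I. INTRODUCTION

Maximizing a utility function of the current network state is the standard way to allocate rates [2]. It also attains the largest possible stability region, both for flows [3], [4] and for packets [5]. When the maximization is intractable, one settles for an approximation. Lin and Shroff [6] analyzed imperfect scheduling. Lan, Lin, Chiang, and Lee [1] described an algorithm by its utility gap and its information delay, and derived a guaranteed stability region from these two quantities. Their purpose was to inform the choice between optimality and simplicity.

These guarantees are sufficient conditions. They give no guidance when the utility is hard even to approximate, which is when a simple alternative is most needed. Two results bear on that case.

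- With reliable memory, throughput is cheap. A scheduler can store one schedule and compare it with one new candidate per step [7], [8]. The resulting tradeoffs with delay are studied in [9].
- With a polynomial bound on the backlog, throughput is expensive. Shah, Tse, and Tsitsiklis [10] show, under complexity assumptions, that efficient policies cannot combine high throughput with polynomial backlog in general networks.

Neither result decides what is possible in the setting of [1], where the allocation is a function of delayed queue lengths and any finite backlog is acceptable. An argument that simulates the policy is of no use there, because a stable system may need exponential time to reveal anything.

We give a necessary and sufficient condition. We call a policy *simple* if it is deterministic, runs in polynomial time, and accesses the observed state through linear comparisons. It may keep virtual queues, which it also observes with delay, but it has no other memory. We ask it to tolerate every delay process that is bounded in probability. As in [1], delays may differ between queues, and no independence or ordering is assumed.

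In Section III, we show that a simple policy stabilizing a fraction $\theta$ of the rate region yields a $(1-\epsilon)\theta$-approximation of the max-min utility, given an oracle for PPAD, the class of Brouwer fixed point problems [11]. The reason is that, at a generic load, a fixed point of the policy exhibits either a way to carry the load or a way to make a queue grow forever. Unless NP = coNP, a PPAD oracle does not solve NP-hard problems [12]. So NP-hardness of approximation becomes a limit on throughput, however large a backlog is tolerated. We know of no earlier limit of this kind.

In Section IV, we prove the converse. If the approximation problem reduces to PPAD, then a simple policy with virtual queues stabilizes the fraction $(1-\epsilon)\theta$. It may have an enormous utility gap in some states. Both directions also hold for surely bounded delays, if one asks that the mean backlog grow subexponentially in the delay bound.

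Several earlier ideas enter the proofs. Gamarnik and Hasenbein [13] make a stochastic network follow an unstable fluid solution by choosing the policy, whereas we fix the policy and choose the delays. Dimakis and Walrand [14] show that noise can remove a degenerate fluid instability, which is why we perturb the load. Xu and Zhong [15] study how memory affects capacity under noisy observations, without computational limits. For the converse, we draw on the path embeddings of [16] and [17] and on the PPAD-completeness of acyclic instances [18]. Efficient dynamics that converge to Nash equilibria were asked about in [19] and constructed by Wang [20]. We need a related construction that works at unknown speeds, under arbitrary behavior at discontinuities, and for an instance that changes with the backlog.

Section II defines networks, policies, and the utility gap. Sections III and IV each state one direction and end with an example. The proofs are in the Appendix.

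We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $\preceq$ for the componentwise order. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $x_I$ is the restriction of $x$ to the coordinates in $I$. The set $\mathbb R_+^J$ consists of the nonnegative vectors supported on $J$. Positive constants $c,C$ may depend on the network, the policy, and the load, and may change from line to line.

## II. UTILITY GAP AND SIMPLE POLICIES

A *network* has $N$ flow classes and a set $\{0,1\}^m$ of schedules. It is described by a Boolean circuit that computes the rate vector $r(s)\in[0,1]^N$ of a schedule $s$, together with one listed schedule $s_i$ for each class such that $r_i(s_i)>0$. Let $L$ be the length of the description. All rates are integer multiples of $2^{-L}$.

A *mixture* is an explicit list of schedules with rational time shares. Its rate vector is the corresponding average of the vectors $r(s)$. The rate region $\mathcal R$ consists of the nonnegative vectors dominated by a convex combination of the $r(s)$. Define

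$$Z(x)=\min\{t\ge0:\ x\in t\mathcal R\}.$$

When $\mathcal R$ is given by link capacities, $Z$ is the maximum link saturation of [1]. It is monotone, homogeneous, and subadditive, and

$$\max_i x_i\le Z(x)\le 2^L|x|. \tag{1}$$

We use the max-min utility $\min_{i:x_i>0}\phi_i/x_i$, the smallest rate of any flow. It corresponds to $\alpha\to\infty$ in the $\alpha$-fair family, and its optimal value is $1/Z(x)$. A relative utility gap of at most $1-\theta$ defines the following problem.

**$\theta$-MAXMIN:** Given a network and a nonzero rational $x\succeq0$, find a mixture whose rate vector satisfies

$$\phi\succeq\theta x/Z(x). \tag{2}$$

A policy may maintain $n-N\ge0$ virtual queues, which use no network resources. The state is $v=(x,y)\in\mathbb Z_+^n$, where $x$ counts flows and $y$ counts tokens in the virtual queues.

A *policy with step bound $B$* is a deterministic algorithm that receives the network description and halts within $B$ steps. It accesses the observed state $v$ only by tests of the form

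$$a\cdot v+a_0\ge0\ ? \tag{3}$$

The coefficients are integers of at most $B$ bits, chosen by the algorithm. The output has at most $B$ bits and consists of a mixture and a service rate in $[0,1]$ for each virtual queue. We write $d(v)\in[0,1]^n$ for the resulting service vector. A policy for a family of networks is *simple* if it is a single algorithm for which $n$ and $B$ are polynomial in $L$.

*Remark 1:* This class contains every algorithm that selects a schedule by polynomially many additions and comparisons of queue lengths, such as longest-queue-first and other greedy or threshold rules. It also contains every polynomial-time computation on polynomially many digits of $x/|x|$, since tests (3) extract those digits. It is important that $B$ does not grow with the state. Otherwise a policy could wait until the backlog has exponentially many digits and then optimize exactly.

An instance of END-OF-LINE is a directed graph on bit strings, given by successor and predecessor circuits, with all in-degrees and out-degrees at most one. A specified vertex $o$ has an outgoing edge and no incoming edge. A solution is any other vertex with exactly one incident edge. This problem is complete for PPAD [11].

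We call a problem *PPAD-easy* if a polynomial-time algorithm with an END-OF-LINE oracle solves it, whichever solutions the oracle returns. One oracle call suffices, because PPAD is closed under Turing reductions [21].

## III. INFORMATION DELAY AND THE COST OF STABILITY

Class-$i$ flows arrive as a Poisson process of rate $\rho_i$ and have exponential sizes of mean one. Other means can be absorbed into the units of rate. Each virtual queue receives Poisson tokens of the same size distribution, at a nominal rate of $1/2$. Let $\lambda\in\mathbb R_+^n$ collect all arrival rates.

The policy observes

$$\hat v_i(t)=v_i(t-\tau_i(t)),\qquad 0\le\tau_i(t)\le t,$$

and a nonempty queue $i$ has departure intensity $d_i(\hat v(t))$. The delay process $\tau$ may depend on the history up to time $t$. It is *tight* if

$$\lim_{\Omega\to\infty}\ \sup_t\ \mathbb P\Big(\max_i\tau_i(t)>\Omega\Big)=0.$$

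Bounded delays are tight, and so are delays with uniformly bounded means.

Start the system empty. Let $W(\Omega)$ be the supremum of $\mathbb E|x(t)|$ over all times and all delay processes bounded by $\Omega$. We consider two requirements.

**(S1)** For every tight delay process,

$$\lim_{K\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(|x(t)|>K)\,dt=0. \tag{4}$$

**(S2)** $W(\Omega)\le e^{o(\Omega)}$ as $\Omega\to\infty$.

Condition (4) is the stability in the mean of [1], written in terms of tightness. Neither requirement limits how the backlog depends on the size of the network.

A policy *stabilizes $\theta\mathcal R$* if (S1) or (S2) holds for every $\rho\in\theta\mathcal R$ and all token rates within $2^{-B}$ of $1/2$. The lower bounds below need only one of the two requirements. The policy of Section IV meets both.

### A. Necessary Condition for Stability

*Theorem 1:* There is an algorithm with an END-OF-LINE oracle that takes a network, a policy with $n$ queues and step bound $B$, a nonzero rational $x\succeq0$, and rationals $\theta\in(0,1]$ and $\epsilon\in(0,1)$. It runs in time polynomial in $n$, $B$, and the length of its input. If the policy stabilizes $\theta\mathcal R$, the algorithm solves $(1-\epsilon)\theta$-MAXMIN at $x$.

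In particular, if a simple policy stabilizes $\theta\mathcal R$ on a family of networks, then $(1-\epsilon)\theta$-MAXMIN is PPAD-easy on that family.

The theorem follows from an alternative that holds for every policy.

*Proposition 1:* Given a network, a policy with $n$ queues and step bound $B$, a rational $\lambda^0\in[0,1]^n$, and a rational $\delta_0>0$, one can compute in polynomial time an END-OF-LINE instance and a vector $\lambda$ with $0<\lambda_i-\lambda^0_i\le\delta_0$ for all $i$. Let $\rho$ consist of the first $N$ entries of $\lambda$.

From any solution of the instance, a polynomial-time procedure either returns a mixture with rate vector $\phi\succeq\rho$ or reports overload. If it reports overload, the following hold at arrival rates $\lambda$.

1. Some delay process with $\sup_t\mathbb P(\max_i\tau_i(t)>u)\le Ce^{-cu}$ for all $u\ge0$ gives
$$\mathbb P\big(|x(t)|\ge ct\text{ for all }t\ge1\big)>0 .$$
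2. $W(\Omega)\ge e^{c\Omega}$ for all large $\Omega$.

The proof faces two obstacles. First, the policy is discontinuous and need not be scale invariant, so a fixed point at one backlog level might say nothing about higher levels. We extract a cone along which $n+1$ runs of the policy repeat exactly. Second, random fluctuations push the state away from that cone, and tight delays cannot hide a growing deviation. At a generic load, the $n+1$ allocations can push the state back from every direction, and the delays can select among them (Lemma 3 in Appendix-B).

### B. Upper Bounds on the Achievable Stability Region

In a *conflict-graph network*, the classes are the vertices of a graph, and a schedule serves an independent set at unit rate. In a *coverage network*, each transmission mode covers a given subset of the classes. A schedule activates at most $k$ modes, where $k$ is part of the input, and serves each covered class at unit rate. Bit strings that violate these constraints have rate zero.

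*Corollary 1:* Assume NP $\ne$ coNP.

1. For every $\gamma\in(0,1)$, no simple policy stabilizes $N^{-1+\gamma}\mathcal R$ on all conflict-graph networks.
2. On coverage networks, no simple policy stabilizes $\theta\mathcal R$ for a constant $\theta>1-1/e$. For every constant $\theta<1-1/e$, a simple policy without virtual queues does.
3. Suppose that computing $\max_s w\cdot r(s)$ for nonnegative integer weights $w$ is NP-hard on a family of networks. Then no single simple policy stabilizes $\theta\mathcal R$ for all $\theta<1$ on that family.

Uniform time sharing gives every class rate $1/N$, so the exponent in part 1 is the best possible. Part 3 applies, for example, to planar and unit-disk conflict graphs.

There is also a bound that needs no complexity assumption. A *black-box policy* receives only $N$, $m$, and the listed schedules, and it learns $r$ by evaluating it. Its parameters $n$ and $B$ depend only on $N$ and $m$, and $B$ may be arbitrarily large.

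*Proposition 2:* Suppose a black-box policy evaluates at most $E$ schedules in each run, counting those in its output. If it stabilizes $\theta\mathcal R$ for some $\theta\in(1/N,1]$ on all networks with $N$ classes and $2^m$ schedules, then

$$(n+1)E\ge2^m-N.$$

*Remark 2:* The scheduler of [7] evaluates two schedules per step and reliably stores one. By Proposition 2, polynomially many queues observed with delay cannot replace that stored schedule.

### C. Example

Rings are a classical test for longest-queue-first [14]. Take a ring of eight links in which neighbors conflict. It can carry the load $t\mathbf 1$ for $t\le1/2$.

Let $p^1,\dots,p^8$ be the indicator vectors of the rotations of $\{0,3,6\}$. These sets are maximal independent sets, so the policy serves exactly $p^k$ at every state $p^k+j\mathbf 1$ with $j\ge0$. The $p^k$ are linearly independent, because $1+\omega^3+\omega^6\ne0$ for every eighth root of unity $\omega$. Their average is $\frac38\mathbf 1$.

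Hence $t\mathbf 1$ is interior to $\operatorname{conv}\{p^k\}+\mathbb R_+\mathbf 1$ for every $t>3/8$. By Lemma 3, the backlog at such a load can grow linearly under delays with exponential tails. Proposition 1 shows that a short certificate of this type is always available at its perturbed load, unless a mixture of the policy's own outputs at the fixed point carries that load.

## IV. BENEFIT OF A LARGE UTILITY GAP

### A. Sufficient Condition for Stability

Theorem 1 leaves room for a simple policy to outperform every polynomial-time approximation algorithm. All of that room can be used. In this section, $\theta\in(0,1]$ and $\epsilon\in(0,1)$ are rationals computable in polynomial time from the network, so $\epsilon$ may be exponentially small.

*Theorem 2:* Suppose $\theta$-MAXMIN is PPAD-easy on a family of networks. Then there is a simple policy with virtual queues such that, for every $\rho\in(1-\epsilon)\theta\mathcal R$ and all token rates in $[1/3,2/3]$, (S1) holds and

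$$W(\Omega)\le C(1+\Omega).$$

Both conclusions remain true when the virtual queues are counted in the backlog. If $\theta$-MAXMIN is solvable in polynomial time, no virtual queues are needed.

The policy stores a position in an END-OF-LINE graph in the ratios of virtual to real backlog. It cannot simply advance that position, because delays can keep a stored bit undecided. We arrange that the position moves forward when a control coordinate is low, resets when it is high, and moves backward while it is undecided. Each case leads to a solution (Lemma 5 in Appendix-E).

Theorems 1 and 2 together give the characterization.

*Corollary 2:* For every family of networks,

$$\sup\{\theta:\text{ a simple policy stabilizes }\theta\mathcal R\}=\sup\{\theta:\ \theta\text{-MAXMIN is PPAD-easy}\},$$

where $\theta$ ranges over rational constants in $(0,1]$ and $\sup\emptyset=0$. The left-hand side is the same whether one requires (S1), (S2), or both.

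*Remark 3:* At a load inside the guarantee of Theorem 2, the mean backlog is at most linear in the delay bound. At an overload found by Proposition 1, its worst case is at least exponential. We claim no polynomial bound on the constant $C$ in terms of $L$.

### B. Example

Fix $N$. Given an END-OF-LINE instance on $\{0,1\}^m$, let schedule $s$ serve every class at rate $1$ if $s$ is a solution, and at rate $2^{-m}$ otherwise. Then $\mathcal R=[0,1]^N$. When all classes are present, the optimal allocation is $\mathbf 1$ for every strictly increasing utility. The family is artificial, and its whole difficulty lies in finding the schedule.

*Proposition 3:* On this family, a simple policy stabilizes $(1-\epsilon)\mathcal R$. Suppose END-OF-LINE is not solvable in polynomial time. Then no polynomial-time algorithm always finds a mixture with rates above $2^{-m}$. Moreover, every simple policy, on infinitely many of these networks, allocates only $2^{-m}\mathbf 1$ at the states $(k\mathbf 1,0)$ for all large $k$.

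Under this assumption, the stabilizing policy has a relative max-min gap of $1-2^{-m}$ at arbitrarily large states, yet it loses only a fraction $\epsilon$ of the rate region.

## V. CONCLUDING REMARKS

For simple policies that must tolerate information delay, the computational distance between stability and max-min optimality is exactly PPAD. Giving up optimality therefore cannot overcome NP-hardness of approximation unless NP = coNP, but it can overcome the hardness of fixed point problems.

The lower bounds use delays that adapt to the history. They make no claim about zero delay, about delays independent of the traffic, or about mere finiteness of the backlog for each fixed delay bound. These cases remain open. So do randomized policies whose mixtures are too large to list, and the question of when the virtual queues in Theorem 2 can be removed.

## APPENDIX: PROOFS

Appendix-A collects standard tools. Appendix-B proves Proposition 1 and Theorem 1 using Lemma 3, which is proved in Appendix-C. Appendix-D derives the hardness results. Appendix-E proves Theorem 2 using Lemmas 4–6, which are proved in Appendix-F–H. Appendix-I proves Proposition 3.

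### A. Useful Lemmas

*Lemma 1 (known results):*

i) Consider a family of self-maps $\Phi$ of the unit simplex that can be evaluated in polynomial time at rational points and have Lipschitz constants of polynomial bit length. Finding a rational $u$ with $\|\Phi(u)-u\|_\infty\le1/M$, with $M$ given in binary, is in PPAD [11], [22].

ii) For a rational polyhedron in $\mathbb R^n$, the bit length needed per defining inequality and the bit length needed per generating point or ray are each polynomially bounded in terms of the other and $n$ [23, Thm. 10.2].

iii) Let $A$ be an integer matrix with $n$ columns. A point that violates each inequality of $Aw\succeq0$ by at most $\eta$ is within distance $H\eta$ of that cone, where $\log H$ is polynomial in $n$ and the bit length of the entries [23, Thm. 10.5].

iv) Let $Y_\ell\ge0$ be an adapted sequence with $Y_0$ bounded. Suppose its absolute increments are conditionally dominated by a fixed Poisson variable, and its conditional drift is at most a negative constant above some level. Then $\sup_\ell\mathbb P(Y_\ell>u)\le Ce^{-cu}$ [24].

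*Lemma 2:* Let $\lambda^0\in\mathbb Q^n$ have common denominator $q$, let $H\ge1$, and let $0<\delta\le1/(4Hq)$. Put

$$\lambda=\lambda^0+(\delta,\delta^2,\dots,\delta^n).$$

Then $|a\cdot\lambda+a_0|\ge\delta^n/2$ for every integer $a_0$ and every nonzero integer vector $a$ with $\|a\|_\infty\le H$.

*Proof:* If $a\cdot\lambda^0+a_0\ne0$, its absolute value is at least $1/q$, while the perturbation contributes at most $2H\delta\le1/(2q)$. Otherwise, let $j$ be the first index with $a_j\ne0$. The absolute value is then at least $\delta^j(1-2H\delta)\ge\delta^n/2$. ∎

### B. Proofs of Proposition 1 and Theorem 1

We first state the certificate of overload.

*Lemma 3:* Let $p^k\in\mathbb Z_+^n$ be finitely many states, and put $d^k=d(p^k)$. Let $F\subseteq\mathbb R_+^n$ be a rational polyhedral cone such that

$$d(p^k+w)=d^k\quad\text{for all }k\text{ and all }w\in F\cap\mathbb Z^n. \tag{5}$$

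Let $J$ be the set of coordinates that vanish identically on $F$, and suppose that some flow class is not in $J$. If $\lambda$ has positive entries and lies in the interior of

$$Q=\operatorname{conv}\{d^k\}+F-\mathbb R_+^J, \tag{6}$$

then conclusions 1 and 2 of Proposition 1 hold.

*Proof of Proposition 1:* The proof uses an integer $H$, specified below, whose bit length is polynomial in $L$, $n$, and $B$. It does not depend on $\lambda$ or on the next parameter $M$. Choose $\delta\le\delta_0$ and $\lambda$ as in Lemma 2, and an integer $M>2nH^2\delta^{-n}$. All of these can have polynomial bit length.

**Find a fixed point.** Extend $d$ from $\mathbb Z_+^n$ to a continuous map $\tilde d$ on $\mathbb R_+^n$ by linear interpolation on the standard Kuhn triangulation of the unit cubes. On the unit simplex, define a map of the form used by Nash:

$$g(u)=\big(\lambda-\tilde d(Mu)\big)^+,\qquad \Phi(u)=\frac{u+g(u)}{1+|g(u)|}.$$

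Lemma 1-i) gives an END-OF-LINE instance, any solution of which yields a point $u$ with $\|\Phi(u)-u\|_\infty\le1/M$. Write $g=g(u)$. Since $|g|\le2n$,

$$\big\|\,g-|g|u\,\big\|_\infty\le3n/M. \tag{7}$$

Let $p^0,\dots,p^n$ be the vertices of a simplex of the triangulation containing $Mu$. Then $\|p^k-Mu\|_\infty\le1$, and $\tilde d(Mu)\in\operatorname{conv}\{d^k\}$.

By linear programming, test whether a convex combination of the $d^k$ dominates $\rho$ on the flow classes. If so, return that combination of the policy's mixtures. Otherwise, report overload. It remains to verify the hypotheses of Lemma 3 in the second case.

**Extract a cone.** Write the outcome of each test in the run at $p^k$ as a true inequality $a\cdot p^k+a_0\ge0$. A negative answer has this form after replacing $(a,a_0)$ by $(-a,-a_0-1)$. Define

$$F=\{w\succeq0:\ a\cdot w\ge0\text{ for all these tests},\ \ w_i=0\text{ whenever }g_i=0\}.$$

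Adding an integer point of $F$ to $p^k$ changes no answer, so (5) holds.

All test coefficients are at most $2^{B+1}$ in absolute value. Hence $a\cdot u\ge-(n+1)2^{B+1}/M$, and (7) gives

$$a\cdot g\ge-7n^22^{B+1}/M.$$

The vector $g$ satisfies the other constraints of $F$ exactly.

Define $J$ and $Q$ as in Lemma 3. By Lemma 1-ii) and iii), we can fix $H$ in advance so that $g$ is within sup-distance $H/M$ of $F$, and $Q$ is defined by integer inequalities with coefficients of absolute value at most $H$. This is possible because the bit lengths of the tests and of the $d^k$ are bounded independently of the states $p^k$.

**Show that $\lambda$ is interior.** We have

$$\lambda=\tilde d(Mu)+g-\big(\tilde d(Mu)-\lambda\big)^+ .$$

The last vector is supported where $g_i=0$, hence on $J$. So $\lambda$ is within sup-distance $H/M$ of $Q$. Every nontrivial defining inequality $a\cdot z+a_0\ge0$ of $Q$ therefore satisfies

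$$a\cdot\lambda+a_0\ge-nH^2/M>-\delta^n/2.$$

By Lemma 2, it holds strictly at $\lambda$. Thus $\lambda$ is interior to $Q$.

If every flow class belonged to $J$, then $\lambda\in Q$ would make the linear program feasible. So some flow class is outside $J$, and Lemma 3 applies. ∎

*Proof of Theorem 1:* Normalize $x$ so that $\max_ix_i=1$. Put $\eta=\theta\epsilon2^{-L}/(2N)$. For $t\in[0,1]$, apply Proposition 1 with

$$\lambda^0=\big(tx,\tfrac12\mathbf 1\big),\qquad\delta_0=\min\{\eta,2^{-B}\}.$$

A returned mixture has rate at least $tx$. By (1), $Z(\rho)\le tZ(x)+\theta\epsilon/2$. Overload violates both (S1) and (S2), so it can be reported only if

$$t>\theta(1-\epsilon/2)/Z(x). \tag{8}$$

Bisect $[0,1]$, raising the lower end when a mixture is returned and lowering the upper end when overload is reported. The upper end always satisfies (8), including initially because $Z(x)\ge1$. Stop when the interval has length at most $\eta$. Since $\eta\le\theta\epsilon/(2Z(x))$, the lower end is then at least $(1-\epsilon)\theta/Z(x)$. Return its mixture. ∎

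### C. Proof of Lemma 3

Let $I$ be the complement of $J$, and regard $F$ as a cone in $\mathbb R^I$. The relative interior of a sum of convex sets is the sum of their relative interiors. Therefore

$$\lambda=\sum_k\pi_kd^k+b-\zeta, \tag{9}$$

where $\pi$ is a probability vector, $b$ is in the relative interior of $F$, $\zeta_I=0$, and $\zeta_j>0$ for $j\in J$. In particular, $b_i>0$ for all $i\in I$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the orthogonal complement of $\operatorname{span}F$. The map $z\mapsto\Pi z_I$ is open onto its range and sends $Q$ onto $\operatorname{conv}\{\Pi d^k_I\}$. Since $\lambda$ is interior to $Q$,

$$\min_k\ z\cdot\Pi(\lambda-d^k)_I\le-c\|z\|\quad\text{for all }z\text{ in the range of }\Pi. \tag{10}$$

**Choose the states to display.** Let $\bar p$ be the largest entry of any $p^k$. Since $F$ is rational, every point of $\operatorname{span}F$ is within some fixed distance $R_0$ of an integer point of $\operatorname{span}F$. Fix $A$ with $A\min_{i\in I}b_i\ge1+R_0+\bar p$. For each state $v$, choose such an integer point $w(v)$ within distance $R_0$ of

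$$v_I-\Pi v_I-A(1+\|\Pi v_I\|)b.$$

Then, for every $k$ and every $i\in I$,

$$0\le v_i-p^k_i-w_i(v)\le C(1+\|\Pi v_I\|). \tag{11}$$

If $\|v_I-Tb\|\le2\beta T$, then

$$\|w(v)-Tb\|\le R_0+A\|b\|+2\beta T(1+A\|b\|).$$

We can therefore fix $\beta<\min_{i\in I}b_i/4$ so small that, for all large $T$,

$$\|v_I-Tb\|\le2\beta T\ \Longrightarrow\ w(v)\in F\text{ and }v_i\ge Tb_i/2\text{ for }i\in I. \tag{12}$$

Whenever $w(v)\in F$, displaying the state $p^k+w(v)$ forces the service vector $d^k$.

**Analyze an ideal process.** Suppose for now that we may choose the service vector directly, and that the queues in $I$ are not stopped at zero. Start with $v_I$ equal to $t_0b$ rounded to integers, and with $v_j=\bar p$ for $j\in J$.

In each slot $[\ell,\ell+1)$, use each $d^k$ for time $(1-\eta)\pi_k$. For the remaining time $\eta$, use an index attaining the minimum in (10) for $z=\Pi v_I(\ell)$. Fix $\eta>0$ with $\eta<1$, $\eta\sqrt n\le\beta/2$, and $\eta\le\zeta_j/2$ for all $j\in J$. The constants in the next three estimates do not depend on $t_0$.

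The number $\nu_\ell$ of jumps in a slot is conditionally dominated by a Poisson variable of mean $|\lambda|+n$. By (9), the conditional mean increment of $v_I$ over a slot is within $\beta/2$ of $b$. The Chernoff bound for martingales gives, for integers $0\le\ell'\le\ell$ and all $u\ge0$,

$$\mathbb P\big(\|v_I(\ell)-v_I(\ell')-(\ell-\ell')b\|>\beta(\ell-\ell')+u\big)\le Ce^{-c(\ell-\ell'+u)}. \tag{13}$$

Since $\Pi b=0$, the increment $\xi$ of $z=\Pi v_I$ has conditional mean $\eta\Pi(\lambda-d^k)_I$ for the minimizing index $k$. For $z\neq 0$,

$$\|z+\xi\|\le\|z\|+\frac{z\cdot\xi}{\|z\|}+\frac{\|\xi\|^2}{2\|z\|}.$$

By (10), the drift of $\|z\|$ is at most a negative constant when $\|z\|$ is large. Each queue $j\in J$ is offered service at least $\lambda_j+\zeta_j/2$ per slot, so it too has negative drift when large. Lemma 1-iv) gives

$$\sup_\ell\mathbb P\big(\|\Pi v_I(\ell)\|+|v_J(\ell)|>u\big)\le Ce^{-cu}. \tag{14}$$

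Next we show that, for $j\in J$ and integers $0\le u\le\ell$,

$$\mathbb P\big(v_j\text{ misses one of }0,\dots,\bar p\text{ during }[\ell-u,\ell]\big)\le Ce^{-cu}. \tag{15}$$

Over this interval, the offered service exceeds the mean arrivals by at least $\zeta_ju/2$. Except with probability $Ce^{-cu}$, the initial queue length and the martingale fluctuation are each at most $\zeta_ju/8$. The queue is then empty for a total time of at least $\zeta_ju/4$, since its service rate is at most one.

This gives at least $\zeta_ju/4-2$ successive stopping times before $\ell-1$, spaced at least one unit apart, at which the queue is empty. After each of them, the queue climbs to $\bar p$ within one time unit with conditional probability bounded below. This proves (15).

Finally, let $\mathcal G$ be the event that

$$\|v_I(t)-(t_0+t)b\|\le2\beta(t_0+t)\quad\text{for all }t\ge0.$$

For large $t_0$, (13) and the bound on $\nu_\ell$ show that this inequality fails in slot $\ell$ with probability at most $Ce^{-c(t_0+\ell)}$. Fix $t_0\ge1$ so large that $\mathbb P(\mathcal G)\ge1/2$ and (12) holds for $T\ge t_0$.

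**Realize the ideal process by delays.** Use zero delay during the first time unit. With positive probability, there are no departures and the arrivals produce exactly the initial state above. If this fails, use zero delay forever.

Otherwise, restart the clock. Display $p^k+w(v(t))$ whenever the ideal process calls for $d^k$. If the inequality defining $\mathcal G$ ever fails, use zero delay from then on.

The displayed state is always available. Each queue started at zero and moves by unit steps, so it has held every value up to its running maximum. For $i\in I$, the displayed value is between $0$ and $v_i(t)$ by (11) and (12). For $j\in J$, it is at most $\bar p$. Let $t-\tau_i(t)$ be an instant at which queue $i$ held the displayed value, chosen within one time unit of the supremum of such instants.

By (5) and (12), the real and ideal processes agree until the inequality fails. On $\mathcal G$, a flow class in $I$ grows linearly.

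It remains to bound the delays. Let $u\le\ell$. For $i\in I$, (11) shows that all delays in slot $\ell$ are at most $u+2$ provided that

$$v_i(\ell)-v_i(\ell-u)\ge C\big(1+\|\Pi v_I(\ell)\|+\nu_\ell\big).$$

By (13) and (14), this fails with probability at most $Ce^{-cu}$. For $j\in J$, (15) gives the same bound. Also, no delay in slot $\ell$ exceeds $\ell+2$. So the largest delay in a slot has an exponential tail, uniformly over slots. This proves conclusion 1.

For conclusion 2, also revert to zero delay as soon as a required delay exceeds $\Omega$. This happens during the first $T$ slots with probability at most $CTe^{-c\Omega}$. Take $T=\lfloor e^{c\Omega/2}\rfloor$. For large $\Omega$, the backlog after $T$ slots is at least a constant times $T$, with probability bounded below. ∎

### D. Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1:* If an NP-hard problem is PPAD-easy, the oracle's replies certify both its positive and its negative answers, so NP = coNP [12].

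1) Here $Z(\mathbf 1)$ is the fractional chromatic number, which is within a factor $1+\ln N$ of the chromatic number [25]. Apply Theorem 1 with $x=\mathbf 1$ and $\epsilon=1/2$, rounding $\theta$ down to a power of two. The reciprocal of the smallest rate in the returned mixture estimates the chromatic number within a factor $O(N^{1-\gamma}\log N)$. Estimating it within $N^{1-\gamma/2}$ is NP-hard [26].

2) For every $\gamma>0$, it is NP-hard to distinguish instances where $k$ sets cover all elements from instances where any $k$ sets cover at most a fraction $1-1/e+\gamma$ [27]. In the first case $Z(\mathbf 1)=1$, and Theorem 1 returns a mixture with all rates at least $(1-\epsilon)\theta$. In the second case, the average rate of every mixture is at most $1-1/e+\gamma$. If $\theta>1-1/e$, small $\epsilon$ and $\gamma$ separate the cases.

For the positive statement, normalize $\max_ix_i=1$ and raise every entry to at least $\epsilon/N$. Since each $e_i\in\mathcal R$, this increases $Z(x)$ by a factor of at most $1+\epsilon$, and $Z(x)\le N$. For any probability vector $p$, the greedy algorithm for weighted coverage finds a schedule with

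$$\sum_ip_ir_i(s)/x_i\ge(1-1/e)/Z(x).$$

The payoffs $r_i(s)/x_i$ lie in $[0,N/\epsilon]$. After polynomially many rounds of multiplicative weights [28], the uniform mixture of the chosen schedules satisfies

$$\min_i\phi_i/x_i\ge(1-1/e)/Z(x)-\epsilon/N\ge(1-1/e-\epsilon)/Z(x).$$

Thus $\theta$-MAXMIN is solvable in polynomial time for every constant $\theta<1-1/e$, and Theorem 2 applies.

3) Apply Theorem 1 with $\theta=1-\epsilon$, where $\epsilon$ is given in binary. It computes $Z$ to any requested relative precision, and so gives a weak membership oracle for $\mathcal R$. We have $[0,2^{-L}/N]^N\subseteq\mathcal R\subseteq[0,1]^N$. For a convex body with known inner and outer balls, weak linear optimization reduces to weak membership in polynomial time [29, Sec. 4.3]. The optimum $\max_sw\cdot r(s)$ is a multiple of $2^{-L}$, so rounding recovers it exactly. ∎

*Proof of Proposition 2:* Suppose $(n+1)E<2^m-N$. Take the network with $r(s_i)=e_i$ and all other rates zero. Choose a rational $t\in(1/N,\theta)$. Run the construction of Appendix-B with $\lambda^0=(t\mathbf 1,\frac12\mathbf 1)$ and $\delta_0\le\min\{\theta-t,2^{-B}\}$. No mixture carries this load, so the hypotheses of Lemma 3 hold.

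The $n+1$ runs at the states $p^k$ leave some unlisted schedule unevaluated. Change its rate vector to $\mathbf 1$. The runs at all states $p^k+w$ with $w\in F\cap\mathbb Z^n$ are unchanged, so Lemma 3 still applies. But now $\mathcal R=[0,1]^N$ and $\rho\in\theta\mathcal R$, a contradiction. ∎

### E. Proof of Theorem 2

We first build a register that finds a solution of a fixed instance. We then implement $N+1$ registers by virtual queues and show that the fluid model drains.

*Lemma 4:* END-OF-LINE reduces in polynomial time to instances whose edges form a set $\Gamma$ of vertex-disjoint directed paths in a hypercube $\{0,1\}^D$. In particular, there are no cycles and every edge flips one bit.

**Define the register.** Regard $\Gamma$ as a union of segments in $[0,1]^D$, with known source $o$. All distances for registers are in the sup norm. For $z\in[0,1]^D$, let $f(z)$ be the distance to $\Gamma$. Let $[z]$ be the nearest vertex of the cube, with ties rounded down. Put $O=\{z:\|z-o\|_\infty<1/4\}$.

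Suppose $[z]$ has an outgoing edge that flips coordinate $a$, and $|z_j-[z]_j|<1/8$ for all $j\ne a$. Then let $T^+(z)$ be the successor of $[z]$. In all other cases, let $T^+(z)=[z]$. Define $T^-(z)$ in the same way using the incoming edge and the predecessor.

A register has a position $\xi=(z,h)\in[0,1]^D\times[0,1]$. Its *targets* are

$$\text{for }z:\ \begin{cases}T^+(z),&h<1/4,\\ T^-(z),&1/4\le h\le3/4,\\ o,&h>3/4,\end{cases}\qquad\text{for }h:\ \begin{cases}0,&z\in O,\\ 0,&f(z)<1/4\text{ and }h<1/2,\\ 1,&\text{otherwise.}\end{cases} \tag{16}$$

The register is *solved* if $z$ is at distance less than $1/4$ from an endpoint of $\Gamma$ other than $o$. This is an open condition.

The targets and the solved condition are computable in polynomial time from comparisons of the coordinates with multiples of $1/8$. In particular, deciding whether $f(z)<1/4$ involves only the edges at $[z]$.

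Call a Lipschitz path $\xi(t)$ *compliant* if the following holds for almost every $t$ and every coordinate $j$. Whenever the $j$th target equals a constant $\beta$ on a neighborhood of $\xi(t)$ in the cube, and $\xi_j(t)\ne\beta$, we have $\frac{d}{dt}|\xi_j-\beta|\le-1$. Nothing is required of a coordinate whose target is discontinuous at $\xi(t)$.

*Lemma 5:* A compliant path is unsolved for a total time of at most $2^{D+3}$.

**Define the policy.** Set

$$\delta=\frac{\epsilon2^{-L}}{4N^2},\qquad\omega=\frac{\delta}{8(N+1)^2}.$$

For $x\ne0$, let $u=x/|x|$. For $g=0,\dots,N$, let $q^g_i$ be the smallest point of the grid $\delta\big(\mathbb Z+\frac{g}{N+1}\big)$ strictly above $u_i$. By (1), $Z(u)\ge1/N$ and $Z(q^g)\le(1+\epsilon/4)Z(u)$. So any solution of $\theta$-MAXMIN at any $q^g$ satisfies

$$\phi\succeq\frac{\theta x}{(1+\epsilon/4)Z(x)}. \tag{17}$$

The hypothesis and Lemma 4 associate an instance $\Gamma(q^g)$ with each $q^g$. By padding, all these instances have the same polynomial dimension $D$. Set

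$$\kappa=\frac{\epsilon\omega}{72\cdot2^{D+3}},$$

and note that $\kappa\le1/(6N)$.

Register $g$ consists of $D+1$ virtual queues $y^g_j$. It works on $\Gamma(q^g)$, and its position is

$$\xi^g_j=\min\{1,\ y^g_j/(\kappa|x|)\}.$$

The policy acts as follows.

- It serves $y^g_j$ at rate $1$ if $y^g_j>\kappa|x|$ or if the corresponding target is $0$. Otherwise it does not serve that queue.
- If some register is solved, it uses the mixture decoded from the first such register. Otherwise it uses the schedule $s_1$.
- If $x=0$, it uses $s_1$ and serves all virtual queues at rate $1$.

The vectors $q^g$ are found by binary search with tests (3), and the register comparisons are also tests of this form. So the policy is simple. It extends to real states and satisfies $d(tv)=d(v)$ for $t>0$.

**Reduce to the fluid model.** Let $\overline d_i$ and $\underline d_i$ be the upper and lower semicontinuous envelopes of $d_i$. A *fluid path* is a Lipschitz map $v:[0,T]\to\mathbb R_+^n$ satisfying, almost everywhere,

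$$\dot v=\lambda-\sigma,\qquad0\le\sigma_i\le\overline d_i(v),\qquad\sigma_i\ge\underline d_i(v)\ \text{ if }v_i>0. \tag{18}$$

*Lemma 6:* Let $d:\mathbb R_+^n\to[0,1]^n$ satisfy $d(tv)=d(v)$ for $t>0$. Suppose there is $T_0>0$ such that every fluid path vanishes at all times $t\ge T_0|v(0)|$ in its domain. Then (S1) holds and $W(\Omega)\le C(1+\Omega)$, both with $v$ in place of $x$.

**Show that the fluid model drains.** Fix $\rho\in(1-\epsilon)\theta\mathcal R$ and a fluid path. We have $|\dot x_i|\le1$. While $y^g_j-\kappa|x|$ is positive, its derivative is at most $-1/3+\kappa N\le-1/6$. From time $6|v(0)|$ on, therefore,

$$y^g_j\le\kappa|x|\quad\text{for all }g,j. \tag{19}$$

We consider only such times.

Choose a strictly positive $\rho'\succeq\rho$ with $Z(\rho')\le\theta(1-3\epsilon/4)$. We use the piecewise linear Lyapunov function

$$V=\max_ix_i/\rho'_i,$$

in the spirit of [4]. Always $\dot V\le1$.

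Suppose $x\neq 0$ and (17) holds on a neighborhood of the current state. Since $Z(x)\le VZ(\rho')$, every class attaining the maximum has

$$\sigma_i\ge\frac{\theta\rho'_i}{(1+\epsilon/4)Z(\rho')}\ge(1+\epsilon/2)\rho'_i.$$

Thus $\dot V\le-\epsilon/2$ at almost all such times.

Now start at a time with $|x|=X>0$, and consider a window of length $\omega X$. Throughout it, $X/2\le|x|\le3X/2$, and each $u_i$ moves by at most

$$2(N+1)\omega=\frac{\delta}{4(N+1)}.$$

At the start, each $u_i$ is at distance less than $\delta/(2(N+1))$ from at most one of the $N+1$ grids. Some grid $g$ is therefore at least that far from all $N$ coordinates. For this $g$, the vector $q^g$ is constant on a neighborhood of the path throughout the window.

By (19), the position of register $g$ satisfies

$$\dot\xi^g_j=\frac{\dot y^g_j-\kappa\xi^g_j\frac{d}{dt}|x|}{\kappa|x|}.$$

If its target is locally $0$ and $\xi^g_j>0$, then $\dot y^g_j\le-1/3$. If its target is locally $1$ and $\xi^g_j<1$, then $\dot y^g_j\ge1/3$. In both cases, the coordinate approaches its target at speed at least $1/(9\kappa X)$.

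The register is thus compliant when time is measured in units of $9\kappa X$. By Lemma 5, it is unsolved for at most

$$9\kappa X\,2^{D+3}=\epsilon\omega X/8$$

time units of the window. At all other times, (17) holds on a neighborhood of the state. Hence $V$ falls by at least $\epsilon\omega X/4$ over the window.

Concatenate such windows, starting from a value $V_0>0$. Their total length is at most $4V_0/\epsilon$, and each has length at most $\omega NV_0\le V_0$. They therefore all fit in the domain if it extends a further $5V_0/\epsilon$. Their lengths are summable and proportional to $|x|$, so $x$ reaches zero within time $4V_0/\epsilon$.

It cannot leave zero. Otherwise, apply the same conclusion just after the last zero preceding a time with $x\ne0$. There $V_0$ is arbitrarily small, so $x$ would return to zero before that time.

By (19), $y$ vanishes when $x$ does. Since $V\le C|v(0)|$ at time $6|v(0)|$, the hypothesis of Lemma 6 holds.

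If $\theta$-MAXMIN is solvable in polynomial time, omit the registers and solve it directly at $q^0$. Then $\dot V\le-\epsilon/2$ whenever $x\ne0$, and Lemma 6 applies again. ∎

### F. Proof of Lemma 4

That cycles can be removed is [18, Thm. 6]. We include a short argument for completeness.

Let the given graph have $K=2^m$ vertices. Create vertices $(u,k,+)$ with $k\in\mathbb Z_{K+1}$ and $(u,k,-)$ with $k\in\mathbb Z_K$. For each edge $u\to u'$, add the edges

$$(u,k,+)\to(u',k+1,+),\qquad(u',k,-)\to(u,k+1,-).$$

Also add $(o,k,-)\to(o,k,+)$ for $0\le k<K$. The new known source is $(o,K,+)$. Every other endpoint has an original solution as its first component.

Now delete the outgoing edge of each vertex whose label $k<K$, read as an $m$-bit string, is an original solution. Each new endpoint reveals a solution through its own label or the preceding one. The known source keeps its edge.

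No edge leads from sign $+$ to sign $-$. A cycle would therefore keep one sign and pass through every label below $K$. One such label is a solution, so no cycle remains.

Encode the vertices of this graph as bit strings. Replace each edge $u\to u'$ by the hypercube path

$$(u,u,0)\rightsquigarrow(u,u',0)\to(u,u',1)\rightsquigarrow(u',u',1)\to(u',u',0),$$

where $\rightsquigarrow$ flips the differing bits from left to right.

A point with last bit $0$, other than the final point, identifies its edge by its first block. A point with last bit $1$ identifies its edge by its second block. So the paths meet only at the junctions $(u,u,0)$, and successors and predecessors are computable in polynomial time. The endpoints are the junctions of the old endpoints. ∎

### G. Proof of Lemma 5

Say that a coordinate is *driven to* $\beta$ when its target is locally constant and equal to $\beta$. Its distance to $\beta$ is then nonincreasing, and falls at rate at least one while positive. We establish two facts.

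**Fact 1.** *During a time interval with $h<3/4$, once $f(z)\le1/4$, we have $f(z)<1/4$ at all later times.*

If $1/8<f(z)<1/2$, then both $T^+$ and $T^-$ equal the rounding map near $z$. Take a nearest edge of $\Gamma$. All coordinates that are fixed along this edge are driven to their values on it. So $f$ is strictly decreasing while it lies in $(1/8,1/2)$, which proves the fact.

**Fact 2.** *Suppose $f(z)<1/4$ at the start of a time interval on which $h<1/4$. After time $2^{D+1}$, and until the interval ends, $z$ is at distance less than $1/4$ from the last vertex of a path. If instead $1/4<h<3/4$ on the interval, the same holds for the first vertex of a path.*

We prove the first statement, since the second is symmetric. Let $z$ be at distance less than $1/4$ from an edge $w\to w'$ that flips coordinate $a$. Points near $z$ round to $w$ or $w'$.

The edge leaving $w'$, if there is one, flips a coordinate other than $a$. So as long as $|z_a-w'_a|>1/8$, the target near $z$ is $w$ or $w'$. Each coordinate $j\ne a$ is then driven to $w_j$. After time $1/4$, these coordinates are at distance less than $1/8$ from their targets, and $z_a$ is driven to $w'_a$.

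Within time $2$, therefore, $z$ is at distance less than $1/4$ from $w'$, and hence from the next edge. A path has fewer than $2^D$ edges. Near its last vertex, the target is that vertex. This proves the fact.

Now consider the two situations

- (A) $f(z)<1/4$ and $h<1/2$;
- (B) $z\in\overline O$ or $h>1/2$.

**After (A).** The coordinate $h$ is driven to $0$, and Fact 1 keeps $f<1/4$. So (A) persists. By Fact 2, the register is solved permanently after a further time $1+2^{D+1}$.

**After (B).** Suppose first that $z\in\overline O$, so that $f(z)\le1/4$. If $h\le1/4$, Fact 1 gives (A) immediately afterward. If $h>1/4$, both the backward rule and the reset rule give the target $o$ near $z$. Then $z$ enters $O$ and stays there while $h>1/4$, and $h$ is driven to $0$. So (A) occurs within time $1$.

Suppose next that $h>1/2$ and $z\notin\overline O$. Until $z$ reaches $\overline O$, the coordinate $h$ is driven to $1$. Once $h>3/4$, $z$ is driven to $o$. So $z$ reaches $\overline O$ within time $2$. In all cases, (B) leads to (A) within time $3$.

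**Before either occurs.** Here $h\le1/2$ and $z\notin\overline O$. While $f(z)>1/4$, the coordinate $h$ is driven to $1$. So if this phase lasts longer than one time unit, then $f(z)\le1/4$ at some time before $1$. Afterward $f(z)<1/4$ by Fact 1. Since (A) fails, $h$ equals $1/2$ identically.

By Fact 2, from time $1+2^{D+1}$ to the end of the phase, $z$ is at distance less than $1/4$ from the first vertex of a path. That vertex is not $o$, because $z\notin\overline O$. So the register is solved.

The total unsolved time is at most $2(1+2^{D+1})+3\le2^{D+3}$. ∎

### H. Proof of Lemma 6

Write

$$v(t)=\int_0^t(\lambda-\sigma(s))\,ds+M(t),\qquad\sigma_i(s)=d_i(\hat v(s))\mathbf 1_{\{v_i(s)>0\}}.$$

Here $M$ is a martingale with unit jumps of bounded intensity. Call an interval $[s,s+a]$ *$\eta$-calm* if both of the following hold:

- $|M(t)-M(s)|\le\eta a$ throughout the interval;
- the times in the interval with $\max_i\tau_i(t)>\eta a$ have measure at most $\eta a$.

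**A deterministic estimate.** We claim that there is $\eta>0$, independent of the delay process, such that on every $\eta$-calm interval,

$$|v(s)|\le\frac a{2T_0}\ \Longrightarrow\ |v(t)|\le\frac a{4T_0}\quad\text{for }t\in[s+a/2,\,s+a]. \tag{20}$$

Otherwise, take counterexamples with $\eta\to0$, and rescale time and space by their lengths. Along a subsequence, the service rates converge weakly and the states converge uniformly to a Lipschitz path on $[0,1]$.

Outside a set of times of measure at most $2\eta$, each observation refers to an instant inside the interval and at most $\eta$ earlier. The rescaled observed states therefore converge uniformly to the same path outside these sets.

Consider a short time interval on which the limit stays inside a small open ball. Since $d$ is scale invariant, the limiting $\sigma_i$ is at most the supremum of $d_i$ over the ball. If the $i$th coordinate stays positive, it is also at least the infimum. Shrinking the balls at Lebesgue points gives (18). So the limit is a fluid path with initial norm at most $1/(2T_0)$. It vanishes on $[1/2,1]$, a contradiction.

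**Iterate over scales.** Fix $1\le K\le t$, and put $a_j=t2^{-j}$. Suppose that $[t-a_j,t]$ is $\eta$-calm for every $j$ with $a_j\ge K$. Since $v(0)=0$, induction using (20) gives $|v(t-a_j)|\le a_j/(2T_0)$ at each of these scales. The last scale is less than $2K$, so

$$|v(t)|\le K/(2T_0).$$

By the exponential martingale inequality, the first calmness condition fails at one of these scales with probability at most $Ce^{-cK}$.

Let $S_K=\{s:\max_i\tau_i(s)>\eta K\}$. If the second condition fails at one of these scales, then $S_K$ occupies more than a fraction $\eta$ of an interval ending at $t$. By the Hardy–Littlewood maximal inequality, such times $t\le T$ have measure at most $2/\eta$ times that of $S_K\cap[0,T]$. Taking expectations gives

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P\Big(|v(t)|>\frac K{2T_0}\Big)dt\le Ce^{-cK}+\frac2\eta\sup_s\mathbb P\Big(\max_i\tau_i(s)>\eta K\Big).$$

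For tight delays, the right-hand side tends to zero as $K\to\infty$. This is (S1).

**Bounded delays.** Suppose all delays are at most $\Omega$, and put $K_0=\max\{1,\Omega/\eta\}$. For $t\le K_0$, we have $\mathbb E|v(t)|\le|\lambda|K_0$. For $K_0\le K\le t$, the set $S_K$ is empty, so

$$\mathbb P\big(|v(t)|>K/(2T_0)\big)\le Ce^{-cK}.$$

Integrating this bound shows that values of $|v(t)|$ up to $t/(2T_0)$ contribute at most $CK_0$ to the mean. The number of arrivals by time $t$ has second moment $O(t^2)$. By the Cauchy–Schwarz inequality, larger values contribute at most $Cte^{-ct}$. Hence $\mathbb E|v(t)|\le C(1+\Omega)$ for all $t$. ∎

### I. Proof of Proposition 3

A solution of the instance is a schedule with rate vector $\mathbf 1$. So $1$-MAXMIN is PPAD-easy, and Theorem 2 gives the stabilizing policy.

Any mixture whose rate vector differs from $2^{-m}\mathbf 1$ lists a solution. This proves the claim about polynomial-time algorithms.

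For a simple policy, each test (3) has the same answer at all states $(k\mathbf 1,0)$ with $k>2^B$. Its output at these states is therefore constant and computable in polynomial time. If its rate vector differed from $2^{-m}\mathbf 1$ on all but finitely many networks, END-OF-LINE would be solvable in polynomial time. ∎
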